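\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\widehat f}
\newcommand{\dyn}[1]{\|#1\|_{\mathrm{dyn}}}
\newcommand{\en}[1]{\|#1\|_{\mathrm{en}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jw}{\langle\omega\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\assume}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{(#1)} #2}}\par\medskip\noindent}

\begin{document}

\begin{center}
{\LARGE\bf Continuous-time policy evaluation without ellipticity:\\[3pt] fractional traces and hypoelliptic minimax rates}
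\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Existing Sobolev-norm oracle inequalities for temporal-difference learning in diffusions rely on uniform ellipticity. Mou and Zhu conjectured that H\"ormander's condition could replace it. We show that this is false for least-squares temporal difference (LSTD) learning, and that after one change to the algorithm neither condition is needed. The change is to let the eligibility trace decay as a power law.

For every stationary Markov process with a finite mixing time, the resulting estimator satisfies a single-trajectory oracle inequality whose constants are independent of the effective horizon, the dimension and the coefficients. In a first-order norm that controls the advantage function, the approximation factor is polylogarithmic, both for linear features and for finite nonconvex classes. For hypoelliptic diffusions of homogeneous dimension $Q\ge3$ and value functions of smoothness $s>2$, the estimator has squared energy error $T^{-2(s-1)/(2s+Q-4)}$ from a trajectory of length $T$. We prove that this rate is minimax optimal.
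\end{abstract}

\section{Introduction}
Many systems to which reinforcement learning (RL) is applied evolve in continuous time and are recorded at high frequency. A standard model for them is the diffusion
\begin{align}
dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t. \label{eq:sde}
\end{align}
The basic statistical task is to estimate the value function
\[
\fs(x)=\E\Big[\int_0^\infty e^{-\beta t}r(X_t)\,dt\;\Big|\;X_0=x\Big]
\]
from one trajectory of length $T$, recorded every $\eta$ time units, using a function class for $\fs$ and no model of $(b,\Lambda)$. Policy improvement uses the gradient of $\fs$, so the error should be measured in a first-order norm. Bounds from discrete-time RL deteriorate in this regime, because the effective horizon $1/(\beta\eta)$ diverges.

Mou and Zhu~\cite{MZ24} and Mou~\cite{Mou25a} showed that uniform ellipticity, $\Lambda\succeq\lambda_{\min}I$, removes this obstacle. For LSTD over an $m$-dimensional space $\K$, the bound of~\cite{Mou25a} has the form
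\begin{align}
\|\fh-\fs\|_{\mathbb H^1}^2\lesssim\inf_{g\in\K}\|g-\fs\|_{\mathbb H^1}^2+\frac{\Tr(H_{\mathrm{Sob}}^{-1}H_0)}{T}+\text{Markovian and numerical terms},\label{eq:mou}
\end{align}
where $H_0$ and $H_{\mathrm{Sob}}$ are the Gram matrices of the features in $\mathbb L^2$ and $\mathbb H^1$. The approximation factor is bounded, and the variance can grow sublinearly in $m$.

Ellipticity is a serious restriction. In a mechanical system, noise and control act on the velocities, and the positions are integrals of the velocities. The matrix $\Lambda$ is then singular everywhere. The same happens whenever the state contains an accumulated quantity, such as an inventory. This leads to two questions.
\begin{enumerate}
\item Does LSTD keep a bounded approximation factor when ellipticity is weakened to H\"ormander's bracket condition, as conjectured in \cite[Section 4.2]{MZ24}?
\item Can any model-free estimator have both benefits of~\eqref{eq:mou} for degenerate dynamics, and what are the optimal rates there?
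\end{enumerate}
We obtain the following answers.
\begin{itemize}
\item The conjecture fails. For a two-dimensional hypoelliptic diffusion with Fourier features, the approximation factor of LSTD grows polynomially in $m$ (Proposition~\ref{prop:fail}).
\item LSTD with a power-law eligibility trace, which we call \emph{fractional LSTD}, has both benefits for every mixing Markov process (Theorem~\ref{thm:main}). We assume no ellipticity, bracket condition, reversibility or smoothness of the coefficients. The approximation factor is a universal constant in a norm of order $3/4$, and polylogarithmic in a norm of order one. A variant handles finite nonconvex classes (Theorem~\ref{thm:class}).
\item Under H\"ormander's condition, fractional LSTD attains the minimax rate up to constants (Theorem~\ref{thm:hyp}). The rate is governed by the homogeneous dimension of the dynamics.
\end{itemize}

Section~\ref{sec:prelim} gives the setting and the counterexample. Section~\ref{sec:main} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} lists what remains open.

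\paragraph{Notations:} We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $\mathbb L^2(\xi)$, where $\xi$ is the stationary law. We set $\jw=(1+\omega^2)^{1/2}$, and abbreviate $u_k=u(X_{k\eta})$ for a function $u$. The letters $c,C$ denote positive universal constants unless other dependence is stated.

\subsection{Additional related works}
\paragraph{Continuous-time RL:} The closest work is~\cite{MZ24,Mou25a}. The later guarantees for fine-tuning and off-policy control in~\cite{Mou25b,Mou26,YZYZ26} also assume uniform ellipticity. Jia and Zhou~\cite{JZ22} characterize value functions by martingale orthogonality against adapted test processes. Our estimator is a particular choice of test process in their framework.

\paragraph{Multi-step temporal differences:} Exponentially decaying traces trade approximation error against variance~\cite{TVR97,Boy02}. General mixtures of multi-step Bellman equations are studied in~\cite{YB12,DW22}, and the role of the Dirichlet form is pointed out in~\cite{Oll18}. Analyzing LSTD along the observed path, with terminal value zero, is an idea of~\cite{LGM12}. Our nonconvex estimator uses antisymmetric pairwise tests, in the manner of~\cite{BBS17}.

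\paragraph{Fractional powers and hypoellipticity:} Fractional powers of accretive operators are sectorial~\cite{Kat61}. This fact underlies Galerkin methods for fractional differential equations~\cite{ER06}, and our trace weights are the Gr\"unwald--Letnikov weights of discrete fractional calculus~\cite{Lub86}. Counting the drift as half a derivative goes back to H\"ormander~\cite{Hor67}. We use these ideas to build and analyze a statistical estimator.

\section{Preliminaries}\label{sec:prelim}
We choose the unit of time so that $\beta=1$. Let $(X_t)$ be a stationary Markov process with marginal law $\xi$, whose semigroup $(P_t)$ is strongly continuous on $\mathbb L^2(\xi)$ with generator $\mathcal L$. Put
\[
A=I-\mathcal L,\qquad S_t=e^{-t}P_t,\qquad \gamma=e^{-\eta},\qquad T=n\eta ,
\]
so that $\fs=A^{-1}r$. Throughout, $\eta\le1/4$ and $T\ge1$.

We observe the states $X_{k\eta}$ and the step rewards $Y_k$ for $0\le k<n$. Let $\mathcal G_k$ be generated by the path up to time $k\eta$ and by $Y_0,\dots,Y_{k-1}$. We assume that
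\begin{align}
Y_k+\gamma\fs_{k+1}-\fs_k=\zeta_k+\eta\,\epsilon(X_{k\eta}),\qquad \E[\zeta_k\mid\mathcal G_k]=0, \label{eq:obs}
\end{align}
for a function $\epsilon$ that records the numerical error. If $Y_k=\int_0^\eta e^{-t}r(X_{k\eta+t})dt$ is the accrued reward, then $\epsilon=0$. If $Y_k/\eta$ is an unbiased snapshot of $r(X_{k\eta})$, as in~\cite{Mou25a}, then $\epsilon=r-\eta^{-1}\int_0^\eta S_tr\,dt$ and $\|\epsilon\|\le\eta\|Ar\|/2$.

\subsection{Norms induced by the dynamics}
For the diffusion~\eqref{eq:sde}, the \emph{energy norm} is
\[
\en u^2=\ip u{Au}=\|u\|^2+\tfrac12\|\Lambda^{1/2}\nabla u\|^2 .
\]
If an action adds $\Lambda^{1/2}h$ to the drift, its advantage is $h^\top\Lambda^{1/2}\nabla\fs$ \cite[Proposition 1]{Mou25a}. The energy norm therefore controls the error in the advantage function.

We work with the stronger \emph{dynamic Sobolev norm}, $\dyn u^2=\sup_{t>0}E_u(t)$, where
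\begin{align}
E_u(t)=\frac{\ip u{u-S_tu}}t=\frac{1-e^{-t}}t\|u\|^2+\frac{e^{-t}}{2t}\,\E\big(u(X_t)-u(X_0)\big)^2. \label{eq:E}
\end{align}
Always $\|u\|\le\dyn u$, and for $u\in\Dom(A)$,
\begin{align}
\en u^2=E_u(0+)\le\dyn u^2\le\|u\|\,\|Au\|. \label{eq:sandwich}
\end{align}
Informally, this norm counts one derivative along the noise and half a derivative along the drift.

Finally, Bochner's theorem gives a symmetric measure $\mu_u$ with $\ip u{P_tu}=\int e^{i\omega t}d\mu_u(\omega)$ for $t\ge0$. For real $a$ we define the Hilbertian norm
\[
|u|_a^2=\int\jw^a\,d\mu_u(\omega),
\]
and we write $H_a$ for the Gram matrix of the features in this norm. For Brownian motion on a torus and $|a|<1$, it is equivalent to the Sobolev norm of order $a$.

\subsection{Motivating example: LSTD under H\"ormander's condition}
On $(\mathbb R/2\pi\mathbb Z)^2$, consider the noisy oscillator
\begin{align}
dx_t=(2+\cos v_t)\,dt,\qquad dv_t=dB_t. \label{eq:osc}
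\end{align}
Its stationary law is uniform. Bracketing the drift with $\partial_v$ once and twice gives $-\sin v\,\partial_x$ and $-\cos v\,\partial_x$, so H\"ormander's condition holds.

Let $\K_N$ be the tensor product of the trigonometric polynomials of degree at most $N$ in $v$ with the span of
\[
\{\cos jx:0\le j\le N^2\}\cup\{\sin jx:0<j<N^2\}.
\]
The latter is the usual real Fourier basis on $2N^2$ points, and $m=\dim\K_N\asymp N^3$. As $\eta\to0$, the population LSTD solution of~\cite{MZ24}, of any numerical order, converges to the unique $\bar f\in\K_N$ with
\begin{align}
\ip u{A\bar f-r}=0\quad\text{for all }u\in\K_N. \label{eq:galerkin}
\end{align}

\begin{proposition}\label{prop:fail}
Let $\fs=a\sin(N^2x)$ with $a\ne0$, and let $r=A\fs$. In each of the $\mathbb L^2$, energy and $\mathbb H^1$ norms, the error of $\bar f$ is at least $2N^2$ times the best approximation error from $\K_N$. In the dynamic Sobolev norm it is at least $N$ times that error.
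\end{proposition}
\noindent Appendix~\ref{app:fail} contains the calculation.

For small $a$, this example meets every hypothesis of the approximation bound of~\cite{MZ24} except ellipticity, with constants independent of $N$. Letting $\eta\to0$ and then $N\to\infty$ refutes the conjecture in each of the four norms.

\section{Main results}\label{sec:main}
Fix $\alpha\in[3/4,1)$ and put $\kappa=1/(1-\alpha)$. Let $w_j=\prod_{i=1}^j(1-\alpha/i)$, with $w_0=1$. These are the Taylor coefficients of $(1-y)^{\alpha-1}$, and they decay like $j^{-\alpha}$. Define the trace and the estimating function
\begin{align*}
z_k(u)&=\eta^{1-\alpha}\sum_{j=0}^kw_j\gamma^ju_{k-j},\\
\Psi(u,f)&=\frac1T\sum_{k=0}^{n-1}z_k(u)\big\{Y_k+\gamma f_{k+1}\mathbf 1_{k<n-1}-f_k\big\}.
\end{align*}
For an $m$-dimensional space $\K$, the \emph{fractional LSTD estimator} is the solution $\fh\in\K$ of
\begin{align}
\Psi(u,\fh)=0\quad\text{for all }u\in\K. \label{eq:est}
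\end{align}
We set $\fh=0$ if the system is singular. Computing $\fh$ takes one convolution per feature and the solution of one $m\times m$ linear system. The same formula gives LSTD at $\alpha=1$ and regression on Monte Carlo returns at $\alpha=0$.

\subsection{Assumptions}
The only structural assumption on the process is that it mixes.
\assume{Mix$(\tau)$}{For some $\tau\ge1$, we have $\|P_\tau u\|\le\frac12\|u\|$ whenever $\int u\,d\xi=0$.}
This follows from ellipticity and a Poincar\'e inequality, the assumptions of~\cite{Mou25a}. It also follows from a Doeblin condition. The next assumption fixes the noise level.
\assume{Noise$(\sigma)$}{$\|\fs\|_\infty\le\sigma$ and $\E[\zeta_k^2\mid\mathcal G_k]\le\sigma^2\eta$.}
For diffusions, It\^o's formula gives this when the rewards and $\Lambda^{1/2}\nabla\fs$ are bounded. The last assumption names two constants of the features.
\assume{Basis$(\lambda,D_m)$}{$\K\subset\Dom(A)$, and there are $\lambda,D_m\ge1$ such that all $u\in\K$ satisfy
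\[
\|Au\|^2\le\lambda^{2-\alpha}|u|_\alpha^2,\qquad \|u\|_\infty^2\le D_m^2\lambda^{-\alpha}|u|_\alpha^2 .
\]}
Every finite-dimensional space of bounded functions in $\Dom(A)$ has such constants. The number $1/\lambda$ is the fastest time scale of the features. For the spectral features of Section~\ref{sec:hyp}, $D_m^2$ is of the same order as our bound on $m$.

\subsection{Main statistical guarantees}
Define the singular values of $A$ by $\varsigma_j=\inf_{\dim U=j}\sup_{u\in U}\|Au\|/\|u\|$, where $U$ ranges over subspaces of $\Dom(A)$.

\begin{theorem}\label{thm:main}
Assume {\rm(Mix)}, {\rm(Noise)} and {\rm(Basis)}. Let $\delta\in(0,1)$, and suppose that
\[
\eta\le\frac c{\kappa\lambda},\qquad T\ge C\kappa^2\tau D_m^2\log(2m/\delta).
\]
Then there is an event $\Ev$ of probability at least $1-\delta$ such that, for every $g\in\K$,
\begin{subequations}
\begin{align}
\E\big[|\fh-\fs|_\alpha^2\,\mathbf 1_\Ev\big]&\le C\kappa^4\big\{|g-\fs|_\alpha^2+\mathcal V\big\},\label{eq:maina}\\
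\E\big[\dyn{\fh-\fs}^2\mathbf 1_\Ev\big]&\le2\dyn{g-\fs}^2+C\kappa^4\lambda^{1-\alpha}\big\{|g-\fs|_\alpha^2+\mathcal V\big\},\label{eq:mainb}
\end{align}
where
\[
\mathcal V=\frac{\sigma^2}T\Big\{\Tr\big(H_\alpha^{-1}H_{2\alpha-2}\big)+m\eta^\alpha\Big\}+\|\epsilon\|^2 .
\]
Moreover, for every choice of features,
\begin{align}
\Tr\big(H_\alpha^{-1}H_{2\alpha-2}\big)\le200\sum_{j=1}^m\varsigma_j^{\alpha-2}. \label{eq:trace}
\end{align}
\end{subequations}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pfmain}.

With $\alpha=3/4$, the bound~\eqref{eq:maina} is an oracle inequality with a universal constant. The mixing time enters only through the required trajectory length, and no term deteriorates as $\eta\to0$.

The variance bound~\eqref{eq:trace} has the natural size for every process with compact resolvent. To see this, suppose that the dynamics are known and the reward is observed in white noise of intensity $\sigma$. The coefficient of $\fs$ on the $j$th singular vector of $A$ then has Fisher information $T\varsigma_j^2/\sigma^2$. So $\sigma^2T^{-1}\sum_{j\le m}\varsigma_j^{\alpha-2}$ is the Cram\'er--Rao bound for the first $m$ coefficients under the loss $\|(A^*A)^{\alpha/4}u\|^2$. This loss is at most $10|u|_\alpha^2$ by Lemma~\ref{lem:sing} below.

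\subsubsection{Some special cases}
\paragraph{An oracle inequality of order one:} Suppose that $\|Au\|\le m^p\|u\|$ on $\K$, so that we may take $\lambda\le m^{2p}$. For $m\ge e^4$, choose $\alpha=1-1/\log m$. Then $\lambda^{1-\alpha}\le e^{2p}$. Combining~\eqref{eq:mainb} with Lemma~\ref{lem:norms}(a) and~\eqref{eq:inverse} below gives
\begin{align}
\E\big[\dyn{\fh-\fs}^2\mathbf 1_\Ev\big]\le C_p\log^5m\,\Big\{\inf_{g\in\K}\dyn{g-\fs}^2+\frac{\sigma^2}T\big(\Tr(H_{\rm en}^{-1}H_0)+m\eta^\alpha\big)+\|\epsilon\|^2\Big\}, \label{eq:orderone}
\end{align}
where $H_{\rm en}$ is the Gram matrix in the energy norm. This extends~\eqref{eq:mou} to arbitrary degenerate dynamics. On the spaces $\K_N$, the squared approximation factor of LSTD in the same norm is at least of order $m^{2/3}$.

\paragraph{Elliptic diffusions:} Under the assumptions of~\cite{Mou25a}, the antisymmetric part of $\mathcal L$ is a bounded vector field. The forward and backward It\^o formulas then give $\E(u(X_t)-u(X_0))^2\lesssim(t+t^2)\|\nabla u\|^2$, so $\dyn\cdot$ is equivalent to the $\mathbb H^1$ norm. Thus~\eqref{eq:orderone} has the two leading terms of~\eqref{eq:mou}, up to the logarithm. The Markovian term is absent, as is the unquantified heat-kernel constant on which it depends.

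\subsubsection{General function classes}
For a finite class $\F$, which may be a net of a neural network class, define
\begin{align}
\fh\in\arg\min_{f\in\F}\max_{g\in\F}\Psi\Big(g-f,\frac{f+g}2\Big). \label{eq:minimax}
\end{align}

\begin{theorem}\label{thm:class}
Assume {\rm(Mix)} and {\rm(Noise)}, and that $\E[e^{\theta\zeta_k}\mid\mathcal G_k]\le e^{\theta^2\sigma^2\eta/2}$ for all real $\theta$. Let $\F\subset\Dom(A)$ be finite, with $\|f\|_\infty\le M$ and $\|Af\|_\infty\le M$ for all $f\in\F$. Let $T\ge\max(e^4,6\tau)$ and $\alpha=1-1/\log T$. For each $\delta\in(0,1)$ there is an event $\Ev$ of probability at least $1-\delta$ such that the estimator~\eqref{eq:minimax} satisfies
\[
\E\big[\dyn{\fh-\fs}^2\mathbf 1_\Ev\big]\le C\log^5T\,\Big\{\min_{g\in\F}\dyn{g-\fs}^2+\frac{(\sigma^2+\tau M^2)\log(2|\F|/\delta)}T+\eta M^2+\|\epsilon\|^2\Big\}.
\]
\end{theorem}
\noindent We prove this in Section~\ref{sec:pfclass}. It requires no convexity, realizability or Bellman completeness. The sub-Gaussian condition holds for diffusions with bounded rewards and bounded $\Lambda^{1/2}\nabla\fs$.

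\subsection{Minimax rates for hypoelliptic diffusions}\label{sec:hyp}
Let $V_0,\dots,V_{d_0}$ be known smooth vector fields on a compact connected manifold without boundary. Consider the Stratonovich equation
\begin{align}
dX_t=V_0(X_t)\,dt+\sum_{i=1}^{d_0}V_i(X_t)\circ\big(dB^i_t+h_i(X_t)\,dt\big). \label{eq:hyp}
\end{align}
The unknown force $h$ is only bounded and measurable, and includes the policy being evaluated. The process is defined by Girsanov's theorem.

Give $V_0$ weight two and the other fields weight one. Let $\mathbb B(x,\rho)$ be the set of points reached from $x$ in unit time by paths with velocity $\rho^2a_0(t)V_0+\rho\sum_{i\ge1}a_i(t)V_i$, where $\sum_ia_i(t)^2<1$.
\assume{H\"or$(Q)$}{The fields $V_1,\dots,V_{d_0}$ and the brackets of length at least two of $V_0,\dots,V_{d_0}$ span every tangent space. For $h=0$, the transition density is everywhere positive at some time. The volume of $\mathbb B(x,\rho)$ is comparable to $\rho^Q$, uniformly in $x$ and $\rho\le1$.}
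An elliptic diffusion in dimension $d$ has $Q=d$. The oscillator~\eqref{eq:osc} has $Q=3$. A vehicle moving at unit speed on a two-dimensional torus with a noisy heading $v$ has $V_1=\partial_v$, $V_0=\cos v\,\partial_{x_1}+\sin v\,\partial_{x_2}$ and $Q=1+2+3=6$.\footnote{In the two degenerate examples, volume is invariant and $P_t$ has a smooth kernel. An eigenfunction of $\mathcal L$ with imaginary eigenvalue is annihilated by $V_1$, hence by all brackets, and so is constant. The transition density therefore converges uniformly to a positive constant.}

A subscript $0$ on $\xi$, $A$ or a norm refers to the process with $h=0$. Put $\D=(A_0^*A_0)^{1/2}$ on $\mathbb L^2(\xi_0)$ and $Vu=(V_1u,\dots,V_{d_0}u)$. We measure smoothness of order $s$ by $\|\D^{s/2}u\|_0$. For even $s$, this is bounded by the $\mathbb L^2$ norms of the derivatives of $u$ along the fields with total weight at most $s$. Define
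\[
\mathcal M(s,R)=\big\{(h,r):\ \|h\|_\infty,\ \|r\|_\infty,\ \|V\fs\|_\infty,\ \|\D^{s/2}\fs\|_0\ \le R\big\}.
\]

\begin{theorem}\label{thm:hyp}
Assume {\rm(H\"or$(Q)$)} with $Q\ge3$, and let $s>2$ and $R>0$. Suppose that accrued rewards are observed. For all large $T$ and all $\eta\le T^{-4/(2s+Q-4)}$,
\[
\inf_{\widetilde f}\ \sup_{(h,r)\in\mathcal M(s,R)}\E\,\|\widetilde f-\fs\|_{\mathrm{en},0}^2\ \asymp\ T^{-\frac{2(s-1)}{2s+Q-4}},
\]
with constants depending only on the fields, $s$ and $R$. The upper bound is attained by fractional LSTD with $\alpha=3/4$ on the eigenfunctions of $\D$ with eigenvalue at most $T^{2/(2s+Q-4)}$, projected onto the ball $\{\|f\|_{\mathrm{en},0}\le2R\}$. The lower bound holds even if $r$ is known and the whole path is observed.
\end{theorem}
\noindent Section~\ref{sec:pfhyp} gives the proof.

For $Q=d$, this is the exponent that~\cite{Mou25a} obtained as an upper bound for elliptic diffusions. The fast tradeoff found there therefore persists without ellipticity and cannot be improved. The cost of degeneracy is that $Q$ replaces $d$. For the vehicle, the rate is $T^{-(s-1)/(s+1)}$.

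\subsection{Technical highlight: a sector condition on every path}
The analysis of LSTD rests on the sector condition $|\ip u{Av}|\lesssim\en u\en v$. Ellipticity supplies it, because the noise dominates the transport. It fails for~\eqref{eq:osc}.

The fractional trace replaces the time derivative along the trajectory by its power of order $\alpha$, whose symbol lies in a sector of half-angle $\pi\alpha/2$. Let $U$ be the shift on $\mathbb R^n$ given by $(Uv)_k=v_{k+1}$ with $v_n=0$. Since $z(u)=\eta^{1-\alpha}(I-\gamma U^\top)^{\alpha-1}u$, we have
\begin{align}
\Psi(u,f)=\Psi(u,\fs)-\mathcal B(u,f-\fs),\qquad \mathcal B(u,v)=\frac1{n\eta^\alpha}\,u^\top(I-\gamma U)^\alpha v. \label{eq:B}
\end{align}
Here a function is identified with its vector of $n$ sampled values. Write $(1-y)^\alpha=1-\sum_{j\ge1}c_jy^j$.

\begin{lemma}\label{lem:path}
We have $c_j\ge\alpha(1-\alpha)j^{-1-\alpha}$. For all $u,v\in\mathbb R^n$, extended by zero to $\mathbb Z$,
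\begin{subequations}
\begin{align}
n\eta^\alpha\mathcal B(u,u)&=(1-\gamma)^\alpha\sum_ku_k^2+\frac12\sum_{j\ge1}c_j\gamma^j\sum_{k\in\mathbb Z}(u_{k+j}-u_k)^2,\label{eq:sos}\\
|\mathcal B(u,v)|&\le\kappa\,\mathcal B(u,u)^{1/2}\mathcal B(v,v)^{1/2},\label{eq:sector}\\
\frac1n\sum_{k<n}z_k(u)^2&\le2\,\mathcal B(u,u).\label{eq:zB}
\end{align}
\end{subequations}
\end{lemma}
These inequalities are deterministic. In particular,~\eqref{eq:sector} bounds the approximation error together with its sampling fluctuations, so no covariance estimate for the process is needed.

\section{Proofs}\label{sec:proofs}
We begin with the pathwise lemma and then prove the three theorems in order.

\subsection{Proof of Lemma~\ref{lem:path}}
We have $c_j=w_{j-1}-w_j=\alpha w_{j-1}/j$, so $c_1=\alpha$. For $j\ge2$, the inequality $1-\alpha/i\ge(1-1/i)^\alpha$ gives $w_{j-1}\ge(1-\alpha)(j-1)^{-\alpha}$. This proves the bound on $c_j$. Identity~\eqref{eq:sos} follows by expanding the squares and using $\sum_jc_j\gamma^j=1-(1-\gamma)^\alpha$.

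With $\widehat u(\theta)=\sum_ku_ke^{-ik\theta}$, Parseval's identity gives
\[
\mathcal B(u,v)=\frac1{2\pi n\eta^\alpha}\int_{-\pi}^\pi(1-\gamma e^{i\theta})^\alpha\,\widehat v(\theta)\overline{\widehat u(\theta)}\,d\theta .
\]
The number $1-\gamma e^{i\theta}$ has positive real part. The real part of its power of order $\alpha$ is therefore at least $\cos(\pi\alpha/2)\ge1/\kappa$ times the modulus. Cauchy--Schwarz now gives~\eqref{eq:sector}.

Young's convolution inequality gives $\sum_kz_k(u)^2\le(\eta/(1-\gamma))^{2-2\alpha}\sum_ku_k^2$. Together with~\eqref{eq:sos} and $\eta/(1-\gamma)\le8/7$, this proves~\eqref{eq:zB}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
For a cutoff $t_0\in[\eta,1/4]$, define the quadratic forms
\[
J_k(u)=u_k^2+\eta\sum_{j:\,t_0\le j\eta\le1}(j\eta)^{-1-\alpha}(u_{k+j}-u_k)^2,\qquad J(u)=\E J_0(u).
\]
We use four lemmas. The first compares the norms.

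\begin{lemma}\label{lem:norms}
The following hold, with $u\in\Dom(A)$ in {\rm(b)} and {\rm(c)}.
\begin{itemize}
\item[\rm(a)] $|u|_\alpha^2\le C\kappa\|u\|^{2-2\alpha}\dyn u^{2\alpha}\le C\kappa\dyn u^2$.
\item[\rm(b)] $\dyn u^2\le C\{t^{\alpha-1}|u|_\alpha^2+t\|Au\|^2\}$ for every $t>0$.
\item[\rm(c)] $|u|_\alpha^2\le C\kappa\{J(u)+t_0^{2-\alpha}\|Au\|^2\}$.
\end{itemize}
\end{lemma}
Under (Basis), part (b) with $t=1/\lambda$ gives
\begin{align}
\dyn u^2\le C\lambda^{1-\alpha}|u|_\alpha^2\quad\text{for all }u\in\K. \label{eq:inverse}
\end{align}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, all $u\in\K$ satisfy $|u|_\alpha^2\le C\kappa^2\mathcal B(u,u)$.
\end{lemma}

\begin{lemma}\label{lem:mom}
For every $u\in\mathbb L^2(\xi)$ and every $k$,
\[
\E\,\mathcal B(u,u)\le3|u|_\alpha^2,\qquad \E z_k(u)^2\le C\big\{|u|_{2\alpha-2}^2+\eta^\alpha|u|_\alpha^2\big\}.
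\]
\end{lemma}

\begin{lemma}\label{lem:sing}
Let $\|\cdot\|_0$ be an equivalent Hilbert norm on $\mathbb L^2(\xi)$, and let $\D$ be nonnegative and self-adjoint for it, with domain $\Dom(A)$. Suppose that $\|v\|_0\le K\|v\|$ and $\|\D v\|_0\le K\|Av\|$ for all $v$. Then
\[
\|\D^{a/2}u\|_0^2\le10K^2|u|_a^2\quad\text{for }0<a<2 .
\]
Furthermore,~\eqref{eq:trace} holds.
\end{lemma}
Lemmas~\ref{lem:norms}--\ref{lem:mom} are proved below, and Lemma~\ref{lem:sing} in Appendix~\ref{app:sing}.

Let $\Ev$ be the event of Lemma~\ref{lem:lower}. On it, the system~\eqref{eq:est} is nonsingular. By~\eqref{eq:obs},
\begin{align}
\Psi(u,\fs)=W(u)+\frac1n\sum_{k<n}z_k(u)\epsilon_k,\qquad W(u)=\frac1T\sum_{k<n}z_k(u)\zeta_k-\frac\gamma Tz_{n-1}(u)\fs(X_T). \label{eq:W}
\end{align}
Let $\psi_1,\dots,\psi_m$ be a basis of $\K$ that is orthonormal for $|\cdot|_\alpha$, and put $\overline W^2=\sum_iW(\psi_i)^2$. Then $|W(u)|\le\overline W|u|_\alpha$ on $\K$. The trace $z_k$ is $\mathcal G_k$-measurable, so the terms $z_k\zeta_k$ are orthogonal. Hence (Noise) and Lemma~\ref{lem:mom} give
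\[
\E\overline W^2\le\frac{4\sigma^2}T\sum_i\max_k\E z_k(\psi_i)^2\le\frac{C\sigma^2}T\Big\{\Tr\big(H_\alpha^{-1}H_{2\alpha-2}\big)+m\eta^\alpha\Big\}.
\]

Fix $g\in\K$. Put $u=\fh-g$, $\Delta=\fs-g$ and $\|\epsilon\|_n^2=n^{-1}\sum_{k<n}\epsilon_k^2$. On $\Ev$, equations~\eqref{eq:est} and~\eqref{eq:B} give $\mathcal B(u,u)=\mathcal B(u,\Delta)+\Psi(u,\fs)$. By Lemmas~\ref{lem:path} and~\ref{lem:lower},
\[
\mathcal B(u,u)\le\mathcal B(u,u)^{1/2}\big\{\kappa\,\mathcal B(\Delta,\Delta)^{1/2}+\sqrt2\,\|\epsilon\|_n+C\kappa\overline W\big\}.
\]
Using Lemma~\ref{lem:lower} once more and taking expectations, we obtain
\[
\E\big[|u|_\alpha^2\mathbf 1_\Ev\big]\le C\kappa^4\,\E\big[\mathcal B(\Delta,\Delta)+\|\epsilon\|_n^2+\overline W^2\big]\le C\kappa^4\big\{|\Delta|_\alpha^2+\mathcal V\big\}.
\]
The triangle inequality gives~\eqref{eq:maina}. Applying~\eqref{eq:inverse} to $u$ first gives~\eqref{eq:mainb}. \qed

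\subsubsection{Proof of Lemma~\ref{lem:norms}}
We start with two estimates. Let $\rho\ge1$. For $|\omega|\ge\rho$, the average of $1-\cos\omega t$ over $t\in[0,2/\rho]$ is at least $1/2$. Also, $\int(1-\cos\omega t)d\mu_u\le e^ttE_u(t)$ by~\eqref{eq:E}. Therefore $\mu_u(|\omega|\ge\rho)\le C\rho^{-1}\sup_{t\le2/\rho}E_u(t)$. Summing over dyadic shells gives
\begin{align}
\int_{|\omega|\ge\rho}\jw^\alpha d\mu_u\le C\kappa\rho^{\alpha-1}\sup_{t\le2/\rho}E_u(t). \label{eq:tail}
\end{align}

Next, let $u\in\Dom(A)$. The semigroup property gives
\[
E_u(t)-E_u(2t)=\frac1{2t}\ip{u-S_t^*u}{u-S_tu}.
\]
Since $S_t$ is a contraction, $\|u-S_t^*u\|^2\le2tE_u(t)$ and $\|u-S_tu\|\le t\|Au\|$. Thus $|E_u(t)^{1/2}-E_u(2t)^{1/2}|\le(t/2)^{1/2}\|Au\|$. Summing this over $t/2,t/4,\dots$ yields
\begin{align}
\big|E_u(t)^{1/2}-\en u\big|\le2\sqrt t\,\|Au\|. \label{eq:flat}
\end{align}

\emph{Part (a).} The frequencies $|\omega|<\rho$ contribute at most $2\rho^\alpha\|u\|^2$. Add~\eqref{eq:tail} and take $\rho=\dyn u^2/\|u\|^2$.

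\emph{Part (b).} For $t'\ge t$,
\[
E_u(t')\le\int\frac{|1-e^{-t'(1-i\omega)}|}{t'}d\mu_u\le\int\min\big(\jw,2/t\big)d\mu_u\le(2/t)^{1-\alpha}|u|_\alpha^2 .
\]
For $t'<t$, two applications of~\eqref{eq:flat} give $E_u(t')\le2E_u(t)+Ct\|Au\|^2$.

\emph{Part (c).} We have
\[
J(u)=\int\Big\{1+2\eta\sum_{j:\,t_0\le j\eta\le1}(j\eta)^{-1-\alpha}(1-\cos\omega j\eta)\Big\}d\mu_u .
\]
For $3\le|\omega|\le1/t_0$, the interval $[1/|\omega|,3/|\omega|]$ lies in $[t_0,1]$ and contains at least $1/(|\omega|\eta)$ of the lags $j\eta$. Each of them has $1-\cos\omega j\eta\ge1-\cos1$. It follows that $\int_{|\omega|\le1/t_0}\jw^\alpha d\mu_u\le CJ(u)$.

The interval $[t_0,3t_0]$ contains at least $t_0/\eta$ lags. Averaging~\eqref{eq:E} over them shows that one of them, say $t$, satisfies $t_0^{1-\alpha}E_u(t)\le2J(u)$. By~\eqref{eq:flat},
\[
\sup_{t'\le2t_0}E_u(t')\le2E_u(t)+Ct_0\|Au\|^2 .
\]
Now~\eqref{eq:tail} with $\rho=1/t_0$ bounds the remaining frequencies. \qed

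\subsubsection{Proof of Lemma~\ref{lem:lower}}
We use the following case of the matrix Bernstein inequality for Markov chains. It is obtained by applying that inequality to $I-F$, whose norm and variance are at most $K$.

\begin{proposition}[\cite{NSW24}]\label{prop:bern}
Let $(\Omega_i)$ be a stationary Markov chain whose transition operator has $\mathbb L^2$ norm at most $1/2$ on centered functions. Let $F$ take values in symmetric $m\times m$ matrices, with $0\preceq F\preceq KI$ and $\E F(\Omega_0)=I$. Then $L^{-1}\sum_{i<L}F(\Omega_i)\succeq I/2$ with probability at least $1-m^2e^{-cL/K}$.
\end{proposition}

Put $\ell=\lceil\tau/\eta\rceil$ and $L=\lfloor n/(3\ell)\rfloor$. If $T\ge6\tau$, then $L\ge n/(6\ell)\ge T/(12\tau)$. For $0\le i<L$, define
\[
\Omega_i=(X_{k\eta})_{3i\ell\le k\le(3i+2)\ell},\qquad F_i(u)=\frac1\ell\sum_{k=3i\ell}^{(3i+1)\ell-1}J_k(u).
\]
Since $\ell\ge1/\eta$, the form $F_i$ is a function of $\Omega_i$, and its mean is $J$. Consecutive blocks are separated by time at least $\tau$, so $(\Omega_i)$ satisfies the hypothesis of Proposition~\ref{prop:bern}. Dropping nonnegative terms in~\eqref{eq:sos} and using the bound on $c_j$, we get
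\begin{align}
\mathcal B(u,u)\ge\frac c{\kappa L}\sum_{i<L}F_i(u). \label{eq:block}
\end{align}

Take $t_0=c/(\kappa\lambda)$, with the constant of the step size condition, so that $\eta\le t_0$. If this constant is small enough, (Basis) lets us absorb the last term of Lemma~\ref{lem:norms}(c). Thus $|u|_\alpha^2\le C\kappa J(u)$ on $\K$. Also,
\[
F_i(u)\le Ct_0^{-\alpha}\|u\|_\infty^2\le C\kappa D_m^2|u|_\alpha^2\le C\kappa^2D_m^2J(u).
\]
Apply Proposition~\ref{prop:bern} to the matrix of $F_i$ in a $J$-orthonormal basis. With probability at least $1-\delta$, we have $L^{-1}\sum_iF_i\ge J/2$ on $\K$. The lemma follows from~\eqref{eq:block}. \qed

\subsubsection{Proof of Lemma~\ref{lem:mom}}
Put $\Phi(\omega)=(1-\gamma e^{i\omega\eta})/\eta$. Then $7/8\le|\Phi(\omega)|\le\jw$ for all $\omega$, and $|\Phi(\omega)|\ge c\jw$ for $|\omega|\le1/\eta$. By stationarity,
\begin{align*}
\E\,\mathcal B(u,u)&=\eta^{-\alpha}\Big\{\|u\|^2-\sum_{j\ge1}c_j\gamma^j(1-j/n)_+\ip u{P_{j\eta}u}\Big\}\\
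&\le\int\operatorname{Re}(\Phi^\alpha)\,d\mu_u+\frac{\|u\|^2}{n\eta^\alpha}\sum_{j\ge1}jc_j\gamma^j .
\end{align*}
The last sum equals $\alpha\gamma(1-\gamma)^{\alpha-1}\le2\eta^{\alpha-1}$. The right side is therefore at most $|u|_\alpha^2+2\|u\|^2/T\le3|u|_\alpha^2$.

For the second claim, let $|y|<1$ and $j_0=\lfloor1/|1-y|\rfloor$. The weights $w_j$ decrease and satisfy $w_j\le(j+1)^{-\alpha}$. Their partial sums obey
\[
\sum_{j\le j_0}w_j=\prod_{i=1}^{j_0}\Big(1+\frac{1-\alpha}i\Big)\le\Big(\frac e{|1-y|}\Big)^{1-\alpha}.
\]
Abel summation bounds $|\sum_{j_0<j\le k}w_jy^j|$ by $2w_{j_0+1}/|1-y|$. Hence $|\sum_{j\le k}w_jy^j|\le4|1-y|^{\alpha-1}$ for every $k$, and
\[
\E z_k(u)^2\le16\int|\Phi|^{2\alpha-2}d\mu_u\le C|u|_{2\alpha-2}^2+C\mu_u(|\omega|>1/\eta).
\]
Finally, $\mu_u(|\omega|>1/\eta)\le\eta^\alpha|u|_\alpha^2$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}\label{sec:pfclass}
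Let $g$ attain the minimum in the statement. Put $\Delta=\fs-g$, $\iota=\log(2|\F|/\delta)$ and $t_0=\max(\eta,1/T)$. Here $\kappa=\log T$, so $t_0^{\alpha-1}\le e$.

\paragraph{Error along the path:} Apply Markov's inequality to $\exp\{\theta\sum_kz_k\zeta_k-\frac12\theta^2\sigma^2\eta\sum_kz_k^2\}$ with $\theta=1/(8\sigma^2)$. By~\eqref{eq:zB} and a union bound, with probability at least $1-\delta/2$, all $u\in\F-g$ satisfy
\[
\frac1T\sum_{k<n}z_k(u)\zeta_k\le\frac18\mathcal B(u,u)+\frac{8\sigma^2\iota}T .
\]
The terminal term in~\eqref{eq:W} is at most $4M\sigma/T$ in absolute value.

The statistic $\mathsf T(f,f')=\Psi(f'-f,(f+f')/2)$ is antisymmetric. For $f\in\F$ and $u=f-g$, Lemma~\ref{lem:path} and Young's inequality give
\[
\mathsf T(f,g)=\tfrac12\mathcal B(u,u)-\mathcal B(u,\Delta)-\Psi(u,\fs)\ge\tfrac14\mathcal B(u,u)-\mathcal R,
\]
where $\mathcal R=C\{\kappa^2\mathcal B(\Delta,\Delta)+\|\epsilon\|_n^2+(\sigma^2+M^2)\iota/T\}$. By antisymmetry, $\max_f\mathsf T(g,f)\le\mathcal R$. The definition of $\fh$ then gives $\mathsf T(\fh,g)\le\mathcal R$, and so
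\begin{align}
\mathcal B(\fh-g,\fh-g)\le8\mathcal R. \label{eq:insample}
\end{align}

\paragraph{From the path to the population:} Fix a nonzero $u\in\F-g$, so that $\|u\|_\infty\le2M$ and $\|\mathcal Lu\|_\infty\le4M$. We use the blocks from the proof of Lemma~\ref{lem:lower}. For $0\le i<j\le\ell$, put
\[
G_{j,i}=\frac1{\ell\eta}\sum_{0\le k<\ell,\ k\equiv i\ (\mathrm{mod}\ j)}(u_{k+j}-u_k)^2 .
\]
Write $(u_{k+j}-u_k)^2=u_{k+j}^2-u_k^2-2u_k(u_{k+j}-u_k)$. The squares telescope, and the increment $u_{k+j}-u_k$ has conditional mean at most $4Mj\eta$ in absolute value. So, given the path up to the end of any summand of $G_{j,i}$, the later summands have total conditional mean at most $CM^2$. Each summand is also at most $CM^2$, because $\ell\eta\ge1$. Expanding the square gives $\E G_{j,i}^2\le CM^2\,\E G_{j,i}$.

Now
\[
F_0(u)=\frac1\ell\sum_{k<\ell}u_k^2+\sum_{j:\,t_0\le j\eta\le1}\eta(j\eta)^{-\alpha}\cdot\frac1j\sum_{i<j}G_{j,i}
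\]
is a nonnegative combination of the $u_k^2$ and the $G_{j,i}$, with total weight at most $1+\kappa$. By Cauchy--Schwarz, $\E F_0(u)^2\le KJ(u)$ with $K=C\kappa M^2$. Since $x-\min(x,K)\le x^2/(4K)$, we have $\E\min(F_0(u),K)\ge\frac34J(u)$.

Proposition~\ref{prop:bern} with $m=1$, applied to the normalized truncation, shows that $L^{-1}\sum_iF_i(u)\ge\frac38J(u)$ except with probability $e^{-cLJ(u)/K}$. Take a union bound over those $u$ with $J(u)\ge K\iota/(cL)$, and use~\eqref{eq:block}. With probability at least $1-\delta/2$,
\begin{align}
J(u)\le C\kappa\Big\{\mathcal B(u,u)+\frac{\tau M^2\iota}T\Big\}\quad\text{for all }u\in\F-g. \label{eq:transfer}
\end{align}

\paragraph{Conclusion:} Parts (b) and (c) of Lemma~\ref{lem:norms}, with $t=t_0$, give $\dyn u^2\le C\kappa\{J(u)+t_0M^2\}$. Apply this to $u=\fh-g$ on the intersection of the two events, and insert~\eqref{eq:transfer} and~\eqref{eq:insample}. Lemmas~\ref{lem:mom} and~\ref{lem:norms}(a) give $\E\,\mathcal B(\Delta,\Delta)\le C\kappa\dyn\Delta^2$. Taking expectations and using the triangle inequality finishes the proof. \qed

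\subsection{Proof of Theorem~\ref{thm:hyp}}\label{sec:pfhyp}
In this proof, constants may depend on the fields, $s$ and $R$. We use three published facts about the case $h=0$.
\begin{itemize}
\item[(F1)] The transition density is smooth, and is at most $Ct^{-K_0}$ for $t\le1$ and some $K_0$~\cite{Hor67,KS85}.
\item[(F2)] The operator $A_0$ is maximally subelliptic, meaning that $\|V_0u\|_0+\sum_{i\ge1}\|V_i^2u\|_0\le C\|A_0u\|_0$~\cite{RS76}. Consequently, for $t\le1$, the kernel of $e^{-tA_0^*A_0}$ at $(x,x)$ is at most $C/\mathrm{vol}\,\mathbb B(x,t^{1/4})$ \cite[Chapter 8]{Str23}.
\item[(F3)] For every $x$ and small $\rho$ there is a smooth $\phi$ with values in $[0,1]$, supported in $\mathbb B(x,\rho)$ and equal to one on $\mathbb B(x,c\rho)$. Its derivatives along the fields with total weight $j$ are bounded by $C_j\rho^{-j}$~\cite{NSW85,NS01}.
\end{itemize}
The following lemma, proved in Appendix~\ref{app:hyp}, transfers estimates to general $h$.

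\begin{lemma}\label{lem:hyp}
There is $t_1\ge1$ such that, uniformly over $\|h\|_\infty\le R$,
\[
c\,\xi_0\le P_{t_1}(x,\cdot)\le C\xi_0\quad\text{for all }x.
\]
Moreover, $c\,\xi_0\le\xi\le C\xi_0$, and {\rm(Mix)} holds with $\tau\le C$. Finally, $\Dom(A)=\Dom(A_0)$, with $\|Au\|\asymp\|A_0u\|_0$ and $\en u\asymp\|u\|_{\mathrm{en},0}$, and the smooth functions form a core for $A$.
\end{lemma}

\paragraph{Upper bound:} Let $(\lambda_j,\psi_j)$ be the orthonormal eigenpairs of $\D$, so that $\lambda_j\ge1$. By (F2) with $t=y^{-2}$, we have $\sum_{\lambda_j\le y}\psi_j(x)^2\le Cy^{Q/2}$ for all $y\ge1$. Put $\bar\lambda=T^{2/(2s+Q-4)}$. Dyadic summation gives
\begin{align}
\sup_x\sum_{\lambda_j\le\bar\lambda}\lambda_j^{-a}\psi_j(x)^2\le C\bar\lambda^{Q/2-a}\quad\text{for }a\in\{0,\tfrac34,\tfrac54\}, \label{eq:weyl}
\end{align}
because each of these exponents is smaller than $Q/2$.

For $u\in\K$, Lemmas~\ref{lem:hyp} and~\ref{lem:sing} and the bound~\eqref{eq:weyl} give
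\[
\|Au\|^2\le C\bar\lambda^{5/4}\|\D^{3/8}u\|_0^2\le C\bar\lambda^{5/4}|u|_{3/4}^2,\qquad \|u\|_\infty^2\le C\bar\lambda^{Q/2-3/4}|u|_{3/4}^2 .
\]
So (Basis) holds with $\lambda=C\bar\lambda$ and $D_m^2=C\bar\lambda^{Q/2}$. We also have $\varsigma_j\ge c\lambda_j$. Integrating~\eqref{eq:weyl} thus gives $m\le C\bar\lambda^{Q/2}$ and $\sum_{j\le m}\varsigma_j^{-5/4}\le C\bar\lambda^{Q/2-5/4}$.

It\^o's formula, extended from the core, shows that $\zeta_k$ is the stochastic integral of $e^{-t}V\fs$ over one step. So (Noise) holds with $\sigma=R$. Since $\eta\le\bar\lambda^{-2}$ and $\epsilon=0$, we obtain $\mathcal V\le C\bar\lambda^{Q/2-5/4}/T$.

Let $g$ be the spectral truncation of $\fs$, and let $\Delta=\fs-g$. Then $\|\Delta\|\le C\bar\lambda^{-s/2}$ and $\|A\Delta\|\le C\bar\lambda^{1-s/2}$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:norms}(a),
\[
\dyn\Delta^2\le C\bar\lambda^{1-s},\qquad|\Delta|_{3/4}^2\le C\bar\lambda^{3/4-s}.
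\]
Since $T=\bar\lambda^{Q/2+s-2}$ and $s>2$, Theorem~\ref{thm:main} applies for large $T$ with $\delta=1/T$. It gives
\[
\E\big[\|\fh-\fs\|_{\mathrm{en},0}^2\mathbf 1_\Ev\big]\le C\big\{\bar\lambda^{1-s}+\bar\lambda^{Q/2-1}/T\big\}=2C\,T^{-\frac{2(s-1)}{2s+Q-4}}.
\]
The ball of radius $2R$ contains $\fs$, so projecting onto it does not increase the loss. After projection, the complement of $\Ev$ contributes at most $C/T$.

\paragraph{Lower bound:} We choose the value functions first and then solve for the forces. After relabeling, there is a coordinate patch in which $V_1=\partial/\partial x_1$. Choose a smooth $f_0$ with $V_1f_0\ge c$ on a relatively compact open subset $O$ of the patch. Put $r=A_0f_0$, and scale $f_0$ so that $(0,r)\in\mathcal M(s,R/2)$.

Let $\rho=T^{-1/(2s+Q-4)}$. By a maximal packing argument, $O$ contains $N\ge c\rho^{-Q}$ disjoint balls of radius $\rho$. Let $\phi_1,\dots,\phi_N$ be their bump functions from (F3). For $\theta\in\{0,1\}^N$ and a small constant $a>0$, set
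\[
f_\theta=f_0+a\rho^s\sum_j\theta_j\phi_j,\qquad h_{\theta,1}=\frac{A_0(f_\theta-f_0)}{V_1f_\theta}\mathbf 1_O,\qquad h_{\theta,i}=0\ \text{ for }i>1 .
\]
We have $\|V(f_\theta-f_0)\|_\infty\le Ca\rho^{s-1}$, so the denominator is bounded below and $\|h_\theta\|_\infty\le Ca\rho^{s-2}$. By construction, $A_0f_\theta-h_{\theta,1}V_1f_\theta=r$. Thus $f_\theta$ is the value function of $(h_\theta,r)$.

The operator $\D^{2i}=(A_0^*A_0)^i$ is a combination, with smooth coefficients, of derivatives of weight at most $4i$. Hence $\|\D^{2i}(f_\theta-f_0)\|_0\le C_ia\rho^{s-4i}$ for every integer $i\ge0$. Interpolation gives $\|\D^{s/2}(f_\theta-f_0)\|_0\le Ca$. For small $a$, all these models lie in $\mathcal M(s,R)$.

Suppose that $\theta$ and $\theta'$ differ in one coordinate. Then $h_\theta$ and $h_{\theta'}$ differ on one ball only. If both processes start from $\xi_\theta$, Girsanov's theorem bounds the Kullback--Leibler divergence between the path laws by
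\[
\tfrac T2\|h_\theta-h_{\theta'}\|_{\mathbb L^2(\xi_\theta)}^2\le Ca^2T\rho^{2s-4+Q}=Ca^2 .
\]
By the Girsanov and Pinsker inequalities, the two kernels at time $t_1$ are within $Ca$ in total variation, uniformly in the starting point. By Lemma~\ref{lem:hyp}, each contracts total variation by a factor $1-c$. It follows that $\|\xi_\theta-\xi_{\theta'}\|_{\rm TV}\le Ca$. For small $a$, the two stationary path laws are therefore within $1/2$ in total variation.

The support of $\phi_j$ has Euclidean diameter at most $C\rho$. The one-dimensional Poincar\'e inequality in $x_1$ gives $\|V_1\phi_j\|_0^2\ge c\rho^{-2}\|\phi_j\|_0^2\ge c\rho^{Q-2}$. The supports are disjoint, so Assouad's lemma \cite[Chapter 2]{Tsy09} bounds the minimax risk below by
\[
cN\rho^{2s}\rho^{Q-2}\ge c\rho^{2s-2}=c\,T^{-\frac{2(s-1)}{2s+Q-4}}.
\]
This completes the proof. \qed

\section{Discussion}\label{sec:disc}
Ellipticity helps LSTD by making the generator sectorial, which H\"ormander's condition does not do. A power-law trace produces a sector condition along every trajectory, whatever the dynamics, and keeps the small variance of temporal differences. Horizon-free oracle inequalities are therefore available for all mixing Markov processes, and they give minimax rates for hypoelliptic diffusions.

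Several questions remain.
\begin{itemize}
\item The power of the logarithm in~\eqref{eq:orderone} and Theorem~\ref{thm:class} has not been optimized. We do not know whether some logarithmic loss is necessary in a first-order norm.
\item The features in Theorem~\ref{thm:hyp} use the vector fields and the smoothness $s$. Adapting to either is open. So is an efficient implementation of~\eqref{eq:minimax} for large nonconvex classes.
\item Our results concern on-policy evaluation. Extending the off-policy control guarantees of~\cite{Mou26} to degenerate dynamics would require combining the trace with the nonlinear Hamiltonian.
\end{itemize}

\begin{thebibliography}{YZYZ26}
\small
\bibitem[BBS17]{BBS17} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 2017.
\bibitem[Boy02]{Boy02} J.~A. Boyan. Technical update: Least-squares temporal difference learning. \emph{Machine Learning}, 49, 2002.
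\bibitem[DW22]{DW22} Y.~Duan and M.~J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
\bibitem[ER06]{ER06} V.~J. Ervin and J.~P. Roop. Variational formulation for the stationary fractional advection dispersion equation. \emph{Numer. Methods Partial Differential Equations}, 22, 2006.
\bibitem[H\"or67]{Hor67} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119, 1967.
\bibitem[JZ22]{JZ22} Y.~Jia and X.~Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Kat61]{Kat61} T.~Kato. Fractional powers of dissipative operators. \emph{J. Math. Soc. Japan}, 13, 1961.
\bibitem[KS85]{KS85} S.~Kusuoka and D.~Stroock. Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 32, 1985.
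\bibitem[LGM12]{LGM12} A.~Lazaric, M.~Ghavamzadeh, and R.~Munos. Finite-sample analysis of least-squares policy iteration. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem[Lub86]{Lub86} C.~Lubich. Discretized fractional calculus. \emph{SIAM J. Math. Anal.}, 17, 1986.
\bibitem[Mou25a]{Mou25a} W.~Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
\bibitem[Mou25b]{Mou25b} W.~Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528, 2025.
\bibitem[Mou26]{Mou26} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem[MZ24]{MZ24} W.~Mou and Y.~Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.
\bibitem[NS01]{NS01} A.~Nagel and E.~M. Stein. Differentiable control metrics and scaled bump functions. \emph{J. Differential Geom.}, 57, 2001.
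\bibitem[NSW85]{NSW85} A.~Nagel, E.~M. Stein, and S.~Wainger. Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Math.}, 155, 1985.
\bibitem[NSW24]{NSW24} J.~Neeman, B.~Shi, and R.~Ward. Concentration inequalities for sums of Markov-dependent random matrices. \emph{Information and Inference}, 13(4), 2024.
\bibitem[Oll18]{Oll18} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem[RS76]{RS76} L.~P. Rothschild and E.~M. Stein. Hypoelliptic differential operators and nilpotent groups. \emph{Acta Math.}, 137, 1976.
\bibitem[Str23]{Str23} B.~Street. \emph{Maximal Subellipticity}. De Gruyter, 2023.
\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[TVR97]{TVR97} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
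\bibitem[YB12]{YB12} H.~Yu and D.~P. Bertsekas. Weighted Bellman equations and their applications in approximate dynamic programming. LIDS report, MIT, 2012.
\bibitem[Yos80]{Yos80} K.~Yosida. \emph{Functional Analysis}. Springer, sixth edition, 1980.
\bibitem[YZYZ26]{YZYZ26} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\end{thebibliography}

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:sing}}\label{app:sing}
Put $\chi(y)=y^2/(1+y^2)$, so that $\min(y^2,4)\le5\chi(y)$. For $t'\le t$, Jensen's inequality gives
\[
\|u-S_{t'}u\|^2\le\E\big(u(X_0)-e^{-t'}u(X_{t'})\big)^2=\int|1-e^{-t'(1-i\omega)}|^2d\mu_u\le5\int\chi(t\jw)\,d\mu_u .
\]
The function $v=t^{-1}\int_0^tS_{t'}u\,dt'$ satisfies $tAv=u-S_tu$. By the spectral theorem,
\[
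\ip u{\chi(t\D)u}_0=\inf_{v'}\big\{\|u-v'\|_0^2+t^2\|\D v'\|_0^2\big\}\le10K^2\int\chi(t\jw)\,d\mu_u ,
\]
where we took $v'=v$. Integrating against $t^{-1-a}dt$ over $(0,\infty)$ proves the first claim.

Now take $\D=(A^*A)^{1/2}$ and $K=1$, and put $a=2-2\alpha\in(0,\frac12]$. We use the formulas \cite[Section IX.11]{Yos80}
\[
A^{-a}u=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}S_tu\,dt,\qquad A^au=\frac a{\Gamma(1-a)}\int_0^\infty t^{-1-a}(u-S_tu)\,dt .
\]
For $u\in\Dom(A)$ they give
\[
\ip u{A^{\pm a}u}=\int\operatorname{Re}(1-i\omega)^{\pm a}d\mu_u\ge|u|_{\pm a}^2/\sqrt2 .
\]
Let $v=A^{-a}u$, which also lies in $\Dom(A)$. By the first claim, $\|\D^{a/2}v\|^2\le10|v|_a^2\le10\sqrt2\,\ip uv$. Since $\ip uv\le\|\D^{-a/2}u\|\,\|\D^{a/2}v\|$, we conclude that
\[
|u|_{-a}^2\le\sqrt2\,\ip uv\le20\|\D^{-a/2}u\|^2 .
\]

Choose a basis $(\psi_i)$ of $\K$ for which the functions $\phi_i=\D^{\alpha/2}\psi_i$ are orthonormal. In this basis $H_\alpha\succeq I/10$, so
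\[
\Tr\big(H_\alpha^{-1}H_{2\alpha-2}\big)\le200\sum_{i=1}^m\ip{\phi_i}{\D^{\alpha-2}\phi_i}\le200\sum_{j=1}^m\varsigma_j^{\alpha-2}.
\]
The last step applies the min--max principle to the compression of $\D^{\alpha-2}$ to the span of the $\phi_i$. \qed

\subsection{Proof of Lemma~\ref{lem:hyp}}\label{app:hyp}
Write $P^h_t$ for the semigroup of~\eqref{eq:hyp}, and $Z^h_t$ for its Girsanov density relative to $h=0$. By (H\"or) and (F1), $\xi_0$ has a smooth positive density, and $P^0_{t_1}(x,\cdot)\ge c\,\xi_0$ for some $t_1\ge1$. All $\mathbb L^q$ norms below refer to $\xi_0$.

\paragraph{Kernel bounds:} For $f\ge0$ and $q>1$, H\"older's inequality gives
\[
P^h_tf\le e^{R^2t/(2(q-1))}\big(P^0_tf^q\big)^{1/q}.
\]
Interpolating (F1) with contractivity on $\mathbb L^1$ gives $\|P_t^0\|_{\mathbb L^1\to\mathbb L^p}\le(Ct^{-K_0})^{1-1/p}$. For $j\ge0$, define $q_j$ by $1/q_j=1-2^{-j}$, and let $\tau_j=3\cdot4^{-j-1}$. Taking $q=q_{j+1}$ and $p=q_j/q_{j+1}$, we get
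\[
\|P^h_{\tau_j}\|_{\mathbb L^{q_{j+1}}\to\mathbb L^{q_j}}\le e^{2^jR^2\tau_j}\big(C\tau_j^{-K_0}\big)^{2^{-j-1}}.
\]
The product of these bounds converges, $q_0=\infty$, $q_j\to1$, and $\sum_j\tau_j=1$. Composing and passing to the limit shows that $P^h_1f\le C\int f\,d\xi_0$ for continuous $f\ge0$. This proves the upper bound at time $1$, and hence at time $t_1$.

For the lower bound, note that $Z_t^hZ_t^{-h}\ge e^{-R^2t}$. By Cauchy--Schwarz,
\[
(P^0_{t_1}f)^2\le e^{R^2t_1}\,P^h_{t_1}f\cdot P^{-h}_{t_1}f .
\]
The upper bound for $-h$ now gives $P^h_{t_1}f\ge c\int f\,d\xi_0$.

There is thus a unique invariant law $\xi$, and it satisfies the same two bounds. We can write $P^h_{t_1}f=c\int f\,d\xi+(1-c)\widetilde Pf$, where $\widetilde P$ is a Markov kernel preserving $\xi$. Iterating gives (Mix).

\paragraph{Domains:} Smooth functions are preserved by $P^0_t$, so they form a core for $A_0$. On them, It\^o's formula gives $A=A_0-h\cdot V$. Invariance applied to $u^2$ gives $\en u^2=\|u\|^2+\frac12\|Vu\|^2$, which proves the equivalence of the energy norms. For $h=0$ it also gives
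\begin{align}
\|Vu\|_0^2\le2\|u\|_0\|A_0u\|_0 . \label{eq:relbd}
\end{align}
By closure, these identities extend to $\Dom(A_0)$, which is therefore contained in $\Dom(A)$.

By~\eqref{eq:relbd}, the operator $V(y+A_0)^{-1}$ has norm $O(y^{-1/2})$ as $y\to\infty$. For large $y$, a Neumann series shows that $y+A$ maps $\Dom(A_0)$ onto $\mathbb L^2$. Since $y+A$ is injective, the two domains coincide. Finally,~\eqref{eq:relbd} gives $\|Au\|\le C\|A_0u\|_0$ and $\|A_0u\|_0\le C(\|Au\|+\|u\|)\le2C\|Au\|$. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
After division by the time span of one Bellman step, the finite-dimensional LSTD equations converge to~\eqref{eq:galerkin}. That system is nonsingular because $\ip u{Au}\ge\|u\|^2$, so the solutions converge as well.

Here $A=1-\frac12\partial_v^2-(2+\cos v)\partial_x$, and
\[
r=a\sin(N^2x)-aN^2(2+\cos v)\cos(N^2x).
\]
Every function of the form $\varphi(v)\sin(N^2x)$ is orthogonal to $\K_N$. Hence $\varphi(v)\cos(N^2x)$ solves~\eqref{eq:galerkin} if $\varphi-\frac12\varphi''=-aN^2(2+\cos v)$. This gives
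\[
\bar f=-aN^2\big(2+\tfrac23\cos v\big)\cos(N^2x).
\]
Averaging over $v$ does not increase the $\mathbb L^2$, energy or $\mathbb H^1$ norm. It maps $\bar f-\fs$ to a translate of $(4N^4+1)^{1/2}\fs$. The best approximation error is at most the norm of $\fs$, so the first claim follows.

For the second claim, $\|A\fs\|\le4N^2\|\fs\|$, and~\eqref{eq:sandwich} gives $\dyn\fs\le2N\|\fs\|$. Therefore
\[
\dyn{\bar f-\fs}\ge\|\bar f-\fs\|\ge2N^2\|\fs\|\ge N\dyn\fs .
\]
This completes the proof. \qed

\end{document}
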